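# Generalization of FROCC for All Parameter Settings: Sharp Bias and Leave-One-Out Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Varambally, Bagchi and Bedathur state that the empirical risk of their one-class classifier FROCC converges to its risk exponentially fast when the separation parameter is $\varepsilon=1$ and the distribution is spatially divisible. They leave $\varepsilon<1$ open. We treat every $\varepsilon$, every kernel and every distribution. With $n$ samples and $m$ directions, the worst-case bias is asymptotically $1-(1-2\lceil1/\varepsilon\rceil/n)^m$, and exceeding this value by a fixed amount is exponentially unlikely. The empirical risk is therefore reliable for all distributions only when $m\ll\varepsilon n$. We then show that the leave-one-out error is within $O(\sqrt{\log(2m)\log(e/\delta)/n})$ of the risk with probability $1-\delta$, whatever the dimension and the value of $\varepsilon$. This follows from a new concentration theorem for algorithms whose errors have few certificates.

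## 1 Introduction

A one-class classifier is trained on normal examples only, so a basic question is how often it rejects a fresh normal example. FROCC [1] projects $n$ training points onto $m$ random directions. Along each direction it keeps the range of the projections, minus the gaps longer than an $\varepsilon$ fraction of that range. It accepts a query if all of its projections are kept.

The main theorem of [1] says that the empirical risk $R_e$ converges to the risk $R$ exponentially fast in $n$. It assumes $\varepsilon=1$ and a condition on the density, its proof uses linear projections, and it gives no explicit rate. We remove these restrictions and determine the bias.

The bias can be close to $1$ once $m\gg\varepsilon n$. This range matters, since additional directions are how FROCC rejects more outliers. We show that the leave-one-out error $R_{\rm loo}$ measures the bias accurately even then, as long as $\log m=o(n)$.

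**Our contributions.** Put $k=\lceil 1/\varepsilon\rceil$ and, for $n\ge2k$,
$$\psi=1-(1-2k/n)^m\le 2km/n .$$
The upper bounds below hold for every dimension, distribution and kernel.

- We prove that $\Pr\{|R-R_e|>(\sqrt\psi+s)^2\}\le e^{1-ns^2}$. The term $\psi$ is optimal up to a factor $1-2\sqrt{k/n}$, for every $m$ (Theorem 4).
- We prove that $\Pr\{|R-R_{\rm loo}|>t\}\le \exp(1-cnt^2/\log(2m))$ for an absolute constant $c>0$, together with a multiplicative version for small risks (Theorem 11). This also holds conditionally on the directions, and in that form the factor $\log m$ is necessary (Proposition 12).
- We derive the second bound from a general theorem on randomized classification algorithms that assumes no bound on the influence of the training points (Theorem 6).

**Organization.** Section 2 reviews earlier work and Section 3 describes the classifier. Section 4 contains the analysis, and Section 5 concludes.

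## 2 Related Work

**Stability.** The analysis in [1] follows Bousquet and Elisseeff [2]. For $\beta$-uniformly stable algorithms, Nguyen-Cung and Nguyen [4] recently improved the bound of [3] to $O(\beta\log(1/\delta)+\sqrt{\log(1/\delta)/n})$, which is tight [5].

These bounds do not help with FROCC. Take $\varepsilon=1$, the uniform distribution on $[0,1]$, and $z=1-1/n$. With probability at least $1/(en)$, the first training point is the only one above $z$, and deleting it changes the loss at $z$ from $0$ to $1$. This also shows that the stability claim in [1], with exponentially small failure probability, cannot hold as stated. We use no result from [1].

**Sample compression.** A stable compression scheme of size $b$ has risk $O((b+\log(1/\delta))/n)$ [6, 7]. Bounds with leading term $b/n$ are given by Campi and Garatti [8] and Calafiore [9]. Our Lemma 2 brings FROCC into this setting with $b=2km$, and the deletion argument in Theorem 4 is of the kind used in those papers. What we add there is the compression, its average over the directions, and the matching lower bound.

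Under further assumptions, [8] also bounds the risk from below by the compression size. This fails for FROCC. For uniform data on $[0,1]$ and $\varepsilon=n^{-1/2}$, a subsample that yields the same classifier typically needs $\sqrt n$ points, while the risk is of order $1/n$.

**Leave-one-out estimates.** Distribution-free bounds for these estimates are classical [10], and [11, 12] give general bounds in terms of deletion stability. For example, Chatterjee, Diaconis and Holmes [11] obtain mean square error $(6d+7)/n$ for convex hulls in $\mathbb R^d$. We know of no earlier result that yields a two-sided sub-Gaussian bound for FROCC with variance factor $\log(2m)/n$.

**Predicting a bit from the others.** Lemma 8 is closest to work of Meir and Wigderson [13] and Smal and Talebanfard [14], who study prediction from witnesses of bounded length; see also [16]. Revealing coordinates in random order is an idea of Paturi, Pudlák and Zane [15], which also inspired [14]. The branching in Lemma 7 is familiar from the switching lemma [17], and the conditioning in Lemma 9 resembles presampling [18]. The reduction to random signs by pairing samples is standard and is also used in [4].

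## 3 The FROCC Classifier

Let $Y\subset\mathbb R$ be finite and nonempty, with $\operatorname{span}Y=\max Y-\min Y$. A *gap* of $Y$ is an open interval between consecutive elements. It is *long* if its length exceeds $\varepsilon\operatorname{span}Y$. (The case of equality is unspecified in [1].) Let $I(Y)$ be $[\min Y,\max Y]$ with the long gaps removed.

**Definition 1 (FROCC [1]).** Let $S=(z_1,\dots,z_n)$ be points of $\mathbb R^d$, let $\varepsilon\in(0,1]$, and let $K$ be a measurable real kernel. Draw independent uniform unit vectors $w_1,\dots,w_m$ and put $f_j=K(w_j,\cdot)$. FROCC accepts $z$ if $f_j(z)\in I(f_j(S))$ for all $j$.

The set $I(Y)$ is the union of the intervals $[y,y']$ with $y,y'\in Y$ and $0\le y'-y\le\varepsilon\operatorname{span}Y$. Hence FROCC is *monotone*: adding training points can only enlarge the accepted set.

**Lemma 2.** *For every $S$ with $n\ge2k$ and every choice of directions, there is a nonempty index set $\kappa\subseteq[n]$ such that deleting any points outside $\kappa$ leaves the classifier unchanged. Averaged over the directions, $|\kappa|$ is at most $n\psi$.*

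*Proof.* Fix one direction, let $Y$ be the set of projections, and put $h=\varepsilon\operatorname{span}Y$. Start at $c_0=\min Y$. While $c_t<\max Y$, let $c_{t+1}$ be the largest element of $Y\cap(c_t,c_t+h]$, or the next element of $Y$ if this set is empty. In both cases $c_{t+2}>c_t+h$ whenever $c_{t+2}$ is defined. Since $kh\ge\operatorname{span}Y$, the chain has at most $2k$ elements.

A step longer than $h$ joins consecutive elements of $Y$. So the chain has the same extremes and long gaps as $Y$. By monotonicity, $I(Y')=I(Y)$ for every $Y'\subseteq Y$ containing the chain.

Represent each chain element by the smallest index attaining it, and let $\kappa$ collect these indices over all directions. If $p_i$ is the probability that one random direction selects $i$, then $\sum_ip_i\le2k$. By concavity,
$$\mathbb E|\kappa|=\sum_i\big(1-(1-p_i)^m\big)\le n\psi.\qquad\square$$

## 4 Theoretical Analysis

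After fixing notation, we establish four facts:

1. the worst-case bias of FROCC is asymptotically $\psi$;
2. the leave-one-out error estimates the risk with variance factor $\log(2m)/n$;
3. for fixed directions this factor is optimal;
4. for any fixed density and linear projections, the bias vanishes uniformly in $m$.

### 4.1 Terminology and notation

The sample $S$ is i.i.d. from a distribution $D$. As in [1], $S^{\setminus i}$ is $S$ without $z_i$, and $S^i$ is $S$ with $z_i$ replaced by an independent copy $z_i'$. A randomized algorithm uses a decision string $r$ independent of the data. For FROCC, $r$ lists the directions.

Let $V^r(S,z)\in\{0,1\}$ be the loss, assumed measurable. For FROCC it indicates rejection. Define
$$R^r=\mathbb E_{z\sim D}V^r(S,z),\qquad R_e^r=\frac1n\sum_iV^r(S,z_i),$$
$$R^r_{\rm loo}=\frac1n\sum_iV^r(S^{\setminus i},z_i),\qquad R^r_{\rm rep}=\frac1n\sum_i\mathbb E_{z_i'}V^r(S^i,z_i).$$
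We drop the superscript for the average over $r$. All these quantities are functions of $S$; the risk as defined in [1] is $\mathbb ER$. FROCC accepts its training points, so $R_e=0$. Logarithms are natural.

**Lemma 3.** *Let $Z_r(S)$ be integrable and $b>0$. If $\Pr\{Z_r>a+bx\}\le e^{-x}$ for every $r$ and $x\ge0$, then $\Pr\{\mathbb E_rZ_r>a+b(x+1)\}\le e^{-x}$ for every $x\ge0$.*

*Proof.* We may take $a=0$ and $b=1$. By Markov's and Jensen's inequalities, the probability is at most $\mathbb E(\mathbb E_rZ_r-x)_+\le\mathbb E(Z_r-x)_+\le e^{-x}$. $\square$

### 4.2 Bias of FROCC

**Theorem 4.** *Let $\varepsilon\in(0,1]$, $m\ge1$ and $n\ge2k$.*

*(a) For every $D$ and $K$ we have $\mathbb ER\le\psi$ and, for all $s>0$,*
$$\Pr\big\{|R-R_e|>(\sqrt\psi+s)^2\big\}\le e^{1-ns^2}.$$

*(b) For the dot product, the supremum of $\mathbb ER$ over all dimensions and all distributions with a density is at least $(1-2\sqrt{k/n})\,\psi$.*

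*Proof.* (a) Among $n+1$ points, a point can be rejected by the others only if its index lies in $\kappa$. Exchangeability and Lemma 2 give
$$\mathbb ER\le1-\Big(1-\frac{2k}{n+1}\Big)^m\le\psi .$$

For the tail, fix $r$ and $\alpha\in(0,1)$. Let $Q$ be an independent uniform subset of $[n]$ of size $q=\lfloor\alpha n\rfloor+1$, and let $G$ be the event $Q\cap\kappa=\emptyset$. Let $R'$ be the risk of the classifier trained outside $Q$, where an empty sample rejects everything.

On $G$ we have $R'=R^r$, and that classifier accepts all $q$ deleted points. Given $Q$ and the retained points, it accepts them all with probability $(1-R')^q$. Hence, for every $\eta>0$,
$$\mathbb E\big[\mathbf 1_G\,(1-R^r+\eta)^{-q}\big]\le1. \tag{1}$$

Put $y=|\kappa|/((1-\alpha)n)$ and let $0\le t<1$. If $R^r>y+t$, then $y<1$, $1-R^r\le(1-y)(1-t)$, and
$$\Pr\{G\mid S\}=\prod_{j=0}^{q-1}\Big(1-\frac{|\kappa|}{n-j}\Big)\ge(1-y)^q .$$
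Letting $\eta\downarrow0$ in (1) gives $\Pr\{R^r-y>t\}\le(1-t)^q\le e^{-\alpha nt}$. For $t\ge1$ the probability is zero. Lemmas 2 and 3 now yield
$$\Pr\Big\{R>\frac{\psi}{1-\alpha}+\frac{x+1}{\alpha n}\Big\}\le e^{-x}\qquad(x\ge0).$$
Take $x=ns^2-1$ and $\alpha=s/(\sqrt\psi+s)$. If $ns^2<1$, the claim is trivial.

(b) Let $z=Je_1+\tau g$, where $J$ is uniform on $\{0,\dots,k-1\}$ and $g$ is an independent standard Gaussian vector. Let $N\sim\mathrm{Bin}(n,1/k)$ count the training points with the same $J$ as the test point. Let $E$ be the event that, in some direction, the test point projects outside the range of these $N$ points. This event does not depend on $\tau>0$.

Almost surely every $a_j=|\langle w_j,e_1\rangle|$ is positive. As $\tau\to0$, gaps between different clusters in direction $j$ have length at least $a_j-o(1)$, while the span is at most $(k-1)a_j+o(1)$. Since $\varepsilon(k-1)<1$, these gaps are eventually long. So on $E$ the test point is rejected for all small $\tau$, and Fatou's lemma gives $\liminf_{\tau\to0}\mathbb ER\ge\Pr E$.

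As $d\to\infty$, the Gram matrix of the directions tends to the identity in probability. The projections of the Gaussian vectors therefore converge jointly to independent standard normals. Thus
$$\Pr E\to\mathbb E\,\varphi\Big(\frac2{N+1}\Big),\qquad\text{where }\varphi(x)=1-(1-x)_+^m .$$
The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. Putting $\mu=n/k$, we get
$$\varphi\Big(\frac2{N+1}\Big)\ge\min\Big\{1,\frac\mu{N+1}\Big\}\psi\ge\Big(1-\frac{(N+1-\mu)_+}{\mu}\Big)\psi .$$
Finally, $\mathbb E(N+1-\mu)_+\le1+\sqrt\mu\le2\sqrt\mu$. $\square$

For $\varepsilon=1$ we have $N=n$, so the proof gives the exact worst case $\sup\mathbb ER=1-(1-2/(n+1))^m$. The coefficient of $ns^2$ in (a) is also best possible, since uniform data on $[0,1]$ give $\Pr\{R\ge t\}\ge(1-t)^n$.

### 4.3 Leave-one-out error of FROCC

We first prove a theorem for general algorithms and then apply it to FROCC.

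A *partial assignment* $\rho$ fixes $|\rho|$ coordinates of $\sigma\in\{\pm1\}^n$. A *DNF* $h$ is a finite list of partial assignments, called *terms*. A term is *true* at $\sigma$ if $\sigma$ extends it, and $h(\sigma)\in\{0,1\}$ indicates that some term is true. We write $|T\setminus\rho|$ for the number of coordinates fixed by $T$ but not by $\rho$.

**Definition 5 (Certificate weight).** Let $M\ge1$. A DNF has *weight at most $M$* if, for every partial assignment $\rho$,
$$\sum_{T\text{ consistent with }\rho}(3/4)^{|T\setminus\rho|}\le M .$$
Given $n$ pairs of points $(z_i^+,z_i^-)$, put $S_\sigma=(z_1^{\sigma_1},\dots,z_n^{\sigma_n})$. An algorithm has *certificate weight at most $M$* if, for all pairs, all $r$ and all $z$, the function $\sigma\mapsto V^r(S_\sigma,z)$ has a DNF of weight at most $M$.

In particular, a DNF with $M$ terms has weight at most $M$, however long its terms are.

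**Theorem 6.** *Suppose a randomized algorithm has certificate weight at most $M$. For every $D$, all $\theta,\gamma\in(0,1]$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|R-R_{\rm rep}|\le\theta\,(R+R_{\rm rep}+\gamma)+\frac{168\,\log(4M/\gamma)\,\log(4/\delta)}{\theta n}.$$

The proof reduces to bounding $\sum_i\sigma_ih_i(\sigma)$, where $h_i$ may depend on every sign except $\sigma_i$. We reveal the signs in random order and replace $h_i$ by an unbiased estimate that uses only earlier signs. This gives a martingale. The first lemma keeps the estimate bounded.

For a family $\mathcal E$ of subsets of $[n]$, let $g_{\mathcal E}$ be the multilinear polynomial which, on $\{0,1\}^n$, indicates that all coordinates in some member of $\mathcal E$ equal $1$.

**Lemma 7.** *Suppose all members of $\mathcal E$ have size at most $v$, and $a\ge1$ satisfies $a^v\le2$. Then $0\le g_{\mathcal E}\le2$ on $\{0,a\}^n$.*

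*Proof.* We show $|1-g_{\mathcal E}|\le1$ by induction on the number of variables occurring in $\mathcal E$. Setting a variable to $0$ just discards the sets containing it, so assume all variables equal $a$. The claim is clear if $\mathcal E$ is empty or contains the empty set.

Otherwise take $\{j_1,\dots,j_t\}\in\mathcal E$. Splitting according to the first of these coordinates that vanishes gives
$$1-g_{\mathcal E}(y)=\sum_{b=1}^t y_{j_1}\cdots y_{j_{b-1}}(1-y_{j_b})\big(1-g_{\mathcal E_b}(y)\big).$$
Here $\mathcal E_b$ is obtained by discarding the sets containing $j_b$ and removing $j_1,\dots,j_{b-1}$ from the rest. Both sides are multilinear and agree on $\{0,1\}^n$, so they agree everywhere. By induction,
$$|1-g_{\mathcal E}|\le\sum_{b=1}^ta^{b-1}(a-1)=a^t-1\le1.\qquad\square$$

In the next two lemmas, $\sigma$ is uniform and $h_1,\dots,h_n$ are DNFs such that no term of $h_i$ fixes coordinate $i$. Put
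$$F=\sum_i\sigma_ih_i(\sigma),\qquad B=\sum_ih_i(\sigma).$$

**Lemma 8.** *Let $\ell_i(\sigma)$ be the largest size of a true term of $h_i$, or $0$ if there is none. For every real $s$,*
$$\mathbb E\exp\Big(sF-4s^2\sum_ih_i\,(2\ell_i+1)\Big)\le1 .$$

*Proof.* Let $u_1,\dots,u_n$ be independent and uniform on $(0,1)$, independent of $\sigma$. Let $\mathcal E_{i,v}$ be the family of domains of the true terms of $h_i$ of size at most $v$. Define
$$y^{(i)}_j=\frac{\mathbf 1\{u_j>u_i\}}{1-u_i},\qquad H_{i,v}=g_{\mathcal E_{i,v}}(y^{(i)}),\qquad H_{i,-1}=0,$$
$$Y_i=\sum_{v=0}^n(2v+1)\,\mathbf 1\Big\{u_i\le\frac1{2v+1}\Big\}\,(H_{i,v}-H_{i,v-1}).$$

*Predictability.* Fix $u$. Terms involving a coordinate $j$ with $y^{(i)}_j=0$ do not affect $H_{i,v}$. So $Y_i$ depends only on the signs $\sigma_j$ with $u_j>u_i$. Revealing the signs in decreasing order of $u_i$ and using $\cosh x\le e^{x^2/2}$, we get
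$$\mathbb E_\sigma\exp\Big(s\sum_i\sigma_iY_i-\frac{s^2}2\sum_iY_i^2\Big)\le1. \tag{2}$$

*Second moment.* Now fix $\sigma$. If $h_i=0$, then $Y_i=0$. In general the summands with $v>\ell_i$ vanish. Let $W$ be the largest $v\le\ell_i$ with $u_i\le1/(2v+1)$. Summation by parts gives
$$Y_i=(2W+1)H_{i,W}-2\sum_{v=0}^{W-1}H_{i,v}.$$
For $v\le W$ we have $(1-u_i)^v\ge1-vu_i\ge1/2$, so $H_{i,v}\in[0,2]$ by Lemma 7. Hence $|Y_i|\le2\min\{2\ell_i+1,1/u_i\}$. Since $\int_0^1\min\{a,1/u\}^2\,du\le2a$,
$$\mathbb E_uY_i^2\le8h_i\,(2\ell_i+1).$$

*Mean.* Given $u_i$, the variables $y_j^{(i)}$ with $j\ne i$ are independent with mean $1$. By multilinearity, $\mathbb E_u[H_{i,v}\mid u_i]=\mathbf 1\{\mathcal E_{i,v}\neq\emptyset\}$. The sum for $\mathbb E_uY_i$ therefore telescopes to $h_i$.

To finish, integrate (2) over $u$ and apply Jensen's inequality in $u$. $\square$

Lemma 8 is weak when many $h_i$ have long true terms. We handle this by conditioning on such terms. The weight bound limits the cost of doing so.

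**Lemma 9.** *Suppose every $h_i$ has weight at most $M$. Let $\gamma\in(0,1]$ and $\lambda=\log(4M/\gamma)$. For $|s|\le1/10$,*
$$\mathbb E\exp\big(sF-84s^2\lambda\,(B+\gamma n/2)\big)\le2 .$$

*Proof.* Call the exponential $\Phi$, and put $L=10\lambda$. For $\sigma$ extending $\rho$, let $\ell_i^\rho(\sigma)$ be the maximum of $|T\setminus\rho|$ over the true terms of $h_i$, or $0$ if there is none. Call $\rho$ *good* for $\sigma$ if $\sigma$ extends $\rho$ and
$$\sum_{i:\ \ell_i^\rho>L}\ell_i^\rho\le\gamma n .$$
In that case, since $\lambda>1$,
$$4\sum_ih_i(2\ell_i^\rho+1)\le4(2L+1)B+8\gamma n\le84\lambda(B+\gamma n/2).$$
Apply Lemma 8 on the subcube determined by a fixed $\rho$. The indices fixed by $\rho$ contribute at most $|\rho|$ to $|F|$, so
$$\mathbb E\big[\Phi\,\mathbf 1\{\rho\text{ is good for }\sigma\}\big]\le2^{-|\rho|}e^{|s||\rho|}\le(9/16)^{|\rho|}. \tag{3}$$

A *history* is a possibly empty sequence $(i_1,T_1),\dots,(i_t,T_t)$ with the following properties. Each $T_j$ is a term of $h_{i_j}$ consistent with $\rho_{j-1}=T_1\cup\dots\cup T_{j-1}$, and $b_j=|T_j\setminus\rho_{j-1}|$ exceeds $L$. The set of histories is finite and does not depend on $\sigma$.

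For fixed $\sigma$, generate a random history as follows. While the current $\rho$ is not good, choose $i$ among the indices with $\ell_i^\rho>L$, with probability proportional to $\ell^\rho_i$. Then append the first true term of $h_i$ attaining $\ell_i^\rho$. Each choice has probability at most $\ell_i^\rho/(\gamma n)$, and the process stops because $\rho$ grows. Consequently, for every $\sigma$,
$$1\le\sum_{\text{histories}}\mathbf 1\{\rho_t\text{ is good for }\sigma\}\prod_{j=1}^t\frac{b_j}{\gamma n}.$$
Multiply by $\Phi$, take expectations, and use (3) with $|\rho_t|=\sum_jb_j$:
$$\mathbb E\Phi\le\sum_{\text{histories}}\ \prod_{j=1}^t\frac{b_j\,(9/16)^{b_j}}{\gamma n}.$$

We have $b(3/4)^b\le2e^{-b/10}$ for all $b\ge0$. By the weight bound, the new factors over all one-step extensions of a given history sum to at most
$$\frac{nM}{\gamma n}\,\sup_{b>L}b(3/4)^b\le\frac{2M}\gamma e^{-L/10}=\frac12 .$$
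Hence $\mathbb E\Phi\le\sum_{t\ge0}2^{-t}=2$. $\square$

*Proof of Theorem 6.* Draw $2n$ points $z_i^\pm$ independently from $D$, and draw $\sigma$ uniformly. Then $S=S_\sigma$ and $(z'_1,\dots,z_n')=S_{-\sigma}$ are independent samples. Condition on the pairs and on $r$.

Let $h_i^+(\sigma)$ be the loss at $z_i^+$ when $\sigma_i$ is reset to $-1$. Let $h_i^-(\sigma)$ be the loss at $z_i^-$ when $\sigma_i$ is reset to $+1$. These functions have DNFs of weight at most $M$ that do not involve coordinate $i$, because fixing that coordinate amounts to including it in $\rho$ in Definition 5. Let $F^\pm$ and $B^\pm$ be the corresponding sums. Checking both values of $\sigma_i$ gives
$$F^+-F^-=\sum_i\big(V^r(S^i,z_i)-V^r(S,z_i')\big),$$
$$B^++B^-=\sum_i\big(V^r(S^i,z_i)+V^r(S,z_i')\big).$$
Apply Lemma 9 to $h^+$ with $s$ and to $h^-$ with $-s$. By the Cauchy–Schwarz inequality,
$$\mathbb E\exp\Big(\frac s2(F^+-F^-)-42s^2\lambda\,(B^++B^-+\gamma n)\Big)\le2 .$$
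Remove the conditioning and apply Jensen's inequality given $S$:
$$\mathbb E\exp\Big(\frac{ns}2(R_{\rm rep}-R)-42ns^2\lambda\,(R+R_{\rm rep}+\gamma)\Big)\le2 .$$
Markov's inequality with $s=\pm\theta/(84\lambda)$ and a union bound complete the proof. $\square$

It remains to bound the certificate weight of FROCC.

**Proposition 10.** *For every $\varepsilon$ and $K$, FROCC has certificate weight at most $81m$.*

*Proof.* Fix the pairs, the query $z$ and one projection $f$. Whether this direction rejects $z$ is determined by four elements of $f(S_\sigma)$: the minimum, the maximum, the largest value at most $f(z)$, and the smallest value at least $f(z)$. One of the last two may be absent.

Each is found by scanning a sorted list drawn from the $2n$ points, until a selected point appears or the list ends. On visiting a point of pair $i$, we read $\sigma_i$ unless it has already been read. The four scans form a decision tree, and we take its rejecting paths as terms.

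Fix $\rho$. At a node with $c$ unfinished scans, sum $(3/4)^b$ over all continuations to a leaf that are consistent with $\rho$, where $b$ counts the further reads outside $\rho$. We claim that this sum is at most $3^c$, by induction from the leaves. If the node reads a coordinate fixed by $\rho$, only one branch counts. Otherwise one of the two answers ends the current scan, and the sum is at most $\frac34(3^{c-1}+3^c)=3^c$.

So each direction contributes weight at most $3^4$. Concatenating the $m$ lists proves the claim. $\square$

**Theorem 11.** *There are absolute constants $C,c>0$ with the following property. Consider FROCC with any $d,D,K,\varepsilon,m$ and $n\ge2$. For all $\theta,\gamma\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|R-R_{\rm loo}|\le\theta\,(R+R_{\rm loo}+\gamma)+\frac{C\log(2m/\gamma)\log(e/\delta)}{\theta n}. \tag{4}$$
*In particular, for all $t>0$,*
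$$\Pr\{|R-R_{\rm loo}|>t\}\le\exp\Big(1-\frac{c\,nt^2}{\log(2m)}\Big). \tag{5}$$
*Both statements also hold for $R^r$ and $R^r_{\rm loo}$, for every fixed choice $r$ of directions.*

*Proof.* We may assume $n\ge10$ by enlarging $C$. Fix $r$. Monotonicity gives $R^r_{\rm rep}\le R^r_{\rm loo}$, and we bound the difference.

Suppose $S^{\setminus i}$ rejects $z_i$ in direction $j$. Let $y_-,y_+$ be the extremes of $f_j(S^{\setminus i})$, and let $(a,b)$ be the long gap containing $f_j(z_i)$. If $f_j(z_i)\notin[y_-,y_+]$, put $a=b=y_+$ instead. Then $S^i$ still rejects $z_i$ unless $z_i'$ falls in
$$A=\{z: f_j(z)\notin[y_-,a]\cup[b,y_+]\}.$$
This set is determined by $j$ and at most four sample points, and it contains no sample point other than $z_i$. By a union bound, some such set has $D(A)>t$ with probability at most $mn^5e^{-(n-5)t}$. Hence, with probability at least $1-\delta/2$,
$$0\le R^r_{\rm loo}-R^r_{\rm rep}\le\frac{2\log(2m/\delta)+10\log n}{n}.$$

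Now apply Theorem 6 to the algorithm with $r$ fixed, using $M=81m$, $\theta/2$ and $\delta/2$. This gives (4) for fixed $r$, with $\theta\gamma/2$ to spare, except for the term $10(\log n)/n$.

If $\gamma\le n^{-1/2}$, that term is absorbed because $\log n\le2\log(2m/\gamma)$. Otherwise, for a large absolute constant $C'$,
$$\frac{\theta\gamma}2+\frac{C'}{\theta n}\ge\sqrt{2C'}\,n^{-3/4}\ge\frac{10\log n}n .$$
So (4) holds for every fixed $r$.

To average over $r$, apply Lemma 3 to $Z_r=|R^r-R^r_{\rm loo}|-\theta(R^r+R^r_{\rm loo}+\gamma)$ and double $C$. Finally, (5) is trivial for $t>1$. For $t\le1$, take $\gamma=1$ and $\theta=t/6$ in (4). $\square$

Taking $\gamma=1/n$ and a small fixed $\theta$ shows that $R_{\rm loo}$ estimates $R$ within a factor $1+O(\theta)$, up to an additive $O(\log(mn)\log(e/\delta)/(\theta n))$.

### 4.4 The factor $\log m$ is necessary

The next result applies to almost every draw of the directions when $d\ge m$.

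**Proposition 12.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $n^2\le m\le e^{cn}$. Let $K$ be the dot product, and let the directions $r$ be linearly independent. Then there is a distribution $D$ such that, for every $\varepsilon$ and all $0<t\le1/20$,*
$$\Pr\{R^r-R^r_{\rm loo}>t\}\ge c\exp(-Cnt^2/\log m).$$

*Proof.* Choose $p\in[1/n,1]$ with $mp(1-p)^{n-1}=1$. For small $c$, we have $p\le(\log m)/(n-1)\le1/4$. Also
$$e^{-2pn}\le(1-p)^{n-1}\le n/m\le m^{-1/2},$$
so $p\ge(\log m)/(4n)$.

By linear independence, we can choose $D$ so that the $m$ projections are independent Bernoulli$(p)$ variables. A direction then accepts a value in $\{0,1\}$ exactly when that value occurs in training. Let $X$ count the directions whose training projections are all $0$. Then
$$R^r\ge1-e^{-pX},\qquad X\sim\mathrm{Bin}(m,\pi_0),\qquad \pi_0=(1-p)^n\le1/n .$$
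Moreover, $\mathbb EX=(1-p)/p$ and $\operatorname{Var}X\ge1/(2p)$.

Say that a direction *isolates* $i$ if the projection of $z_i$ differs from all the others. Then $nR^r_{\rm loo}$ counts the indices isolated by some direction. Condition on $X=x\ge m\pi_0$. The other $m-x$ directions are independent. Each isolates at most one index, and isolates a given index with probability
$$\pi=\frac{p(1-p)^{n-1}+(1-p)p^{n-1}}{1-\pi_0}\le\frac{1+3^{2-n}}{m(1-\pi_0)} .$$
The conditional mean of $R^r_{\rm loo}$ is therefore $1-(1-\pi)^{m-x}\le1-1/e+O(1/n)$. Its summands are negatively correlated, since $1-2\pi\le(1-\pi)^2$, so its variance is at most $1/(4n)$. By Chebyshev's inequality, with conditional probability at least $3/4$,
$$R^r_{\rm loo}\le1-1/e+2/\sqrt n .$$

Let $n^{-1/2}\le t\le1/20$. If $pX\ge1+20t$, then $R^r\ge1-1/e+10t/e$. Since $10/e>3$,
$$\Pr\{R^r-R^r_{\rm loo}>t\}\ge\tfrac34\Pr\{pX\ge1+20t\}.$$
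Slud's inequality [19] states that, for $\pi_0\le1/4$ and integers $j$ with $m\pi_0\le j\le m$,
$$\Pr\{X\ge j\}\ge\Pr\big\{N(0,1)\ge(j-\mathbb EX)/\sqrt{\operatorname{Var}X}\big\}.$$
For $j=\lceil(1+20t)/p\rceil$, the Gaussian threshold is at most $\sqrt2\,(20t/\sqrt p+1)$. The claim follows from $p\ge(\log m)/(4n)$. For smaller $t$, use the bound at $t=n^{-1/2}$, which is at least a positive constant. $\square$

### 4.5 Convergence uniformly in $m$

The distributions in Theorem 4(b) depend on $m$. For a fixed density, the convex-hull picture of [1] extends to all $\varepsilon$ and gives convergence regardless of $m$.

**Proposition 13.** *Let $K$ be the dot product and let $D$ have a density. For all $\varepsilon\in(0,1]$ and $t>0$ there is an $n_0=n_0(D,\varepsilon,t)$ such that $\Pr\{R>t\}\le2^{-\lfloor n/n_0\rfloor}$ for all $n$ and $m$.*

*Proof.* Let $\omega(S)$ be the smallest span of $S$ over all unit directions. Let $U(S)$ be the union of the convex hulls of the subsets of $S$ of diameter at most $\varepsilon\omega(S)$. This set grows with $S$ and is accepted in every direction.

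Along an infinite i.i.d. sequence, $\omega$ is nondecreasing and almost surely positive after $d+1$ points. By the Lebesgue density theorem, for $D$-almost every $z$, each open orthant based at $z$ has positive mass in every ball around $z$. Any set meeting all these orthants contains $z$ in its convex hull. Hence almost surely $z\in U(S)$ eventually, and $D(U(S))\to1$ by Fubini's theorem.

Choose $n_0$ so that $D(U(S))\ge1-t$ with probability at least $1/2$ at sample size $n_0$. If $R>t$, this event fails on each of $\lfloor n/n_0\rfloor$ disjoint blocks of the sample. $\square$

## 5 Conclusion

The generalization theorem for FROCC holds for every separation parameter, kernel and distribution, with worst-case bias asymptotic to $1-(1-2\lceil1/\varepsilon\rceil/n)^m$ as $\varepsilon n\to\infty$. The leave-one-out error estimates the risk far beyond the range in which this bias is small, for any subexponential number of directions.

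Our lower bound for the leave-one-out error lets the distribution depend on the directions. We do not know whether the factor $\log m$ remains necessary for the dot product after averaging over them.
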